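# How Many Inequalities Can the Conditional Chi-Squared Test Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined conditional chi-squared test of Cox and Shi controls size for every polyhedral null in the normal model, but its asymptotic theory holds the number of inequalities fixed. We fix the number of moments, $d\ge2$, and let the number of inequalities grow. For independent data with bounded $2+\epsilon$ moments and known variance, the test is uniformly asymptotically valid if and only if the number of possible active sets is $o(n)$. With two or three moments, this means $o(n)$ inequalities. The same threshold holds with the sample variance when the data are symmetric about a common mean. For i.i.d. data with bounded fourth moments and the sample variance, $o(n^{5/6})$ active sets suffice and $o(n)$ is necessary. Validity extends well beyond the normal approximation, which can fail with order $\sqrt n$ inequalities when the variance is known. The proof rests on a one-sided limit theorem for the degrees of freedom.

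## 1 Introduction

Cox and Shi (2023, CS hereafter) test moment inequalities by comparing the quasi-likelihood ratio statistic with a chi-squared quantile whose degrees of freedom depend on the data. Their conditional chi-squared (CC) test and its refinement (RCC) need neither simulation nor tuning. In the normal model with known variance, both control size however many inequalities there are. Outside that model, CS prove uniform validity for a fixed number of inequalities.

Large systems arise when a continuum of restrictions is replaced by a grid, or when nuisance parameters are eliminated. In one simulation of CS, elimination yields about 127,550 inequalities for a sample of 1,000. It is not obvious that the normal model remains a good guide as the system grows. The critical value can jump whenever the active set changes, and discrete data may fall systematically on one side of the jumps.

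We find how far the theory of CS extends when the number of moments is fixed. Let $M$ be the number of possible active sets, defined in Section 2. There are three results.

First, the tests over-reject when $M$ is of order $n$. For every $\kappa>0$, two bounded moments and $\kappa n$ inequalities produce an asymptotic size above the nominal level. The variance may be known or estimated.

Second, with known variance no smaller example exists: the tests are uniformly valid whenever $M=o(n)$, given independence and bounded $2+\epsilon$ moments. This remains true with the sample variance for symmetric data. With the sample variance and general i.i.d. data with bounded fourth moments, we prove validity for $M=o(n^{5/6})$.

Third, these results cannot be obtained by approximating the rejection probability by its normal counterpart. With known variance and order $\sqrt n$ inequalities, a 5% RCC test can reject with probability near 5% under normality and below 1% when one moment is a coin flip. Thus, between $\sqrt n$ and $n$, the normal approximation can fail while size is still controlled.

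The closest earlier result is Theorem 2 of CS. It builds on their normal theory, which extends the result of Al Mohamad et al. (2020) for cones. Cox, Shi and Shimizu (2025) allow estimated coefficients on nuisance parameters, and Andrews, Roth and Pakes (2023) study a different conditional test. These papers hold the number of inequalities fixed. Chernozhukov, Chetverikov and Kato (2019) allow very many inequalities for tests based on the maximum statistic, but their results do not cover data-dependent degrees of freedom.

Applying the Berry–Esseen bound for convex sets (Bentkus, 2003) to each active set gives an error of order $M/\sqrt n$. Faster rates are known for ellipsoids (Esseen, 1945; Götze and Zaitsev, 2014), but the boundaries between active sets are flat, and each can contribute an error of order $n^{-1/2}$. Our gain comes from the way these boundaries fit together. We borrow band-limited approximation from local limit theory (Stone, 1965), and the additive structure of large values of characteristic functions from Halász (1977).

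Section 2 gives the validity results. Section 3 gives the counterexamples and the resulting threshold. Section 4 concludes. The proofs are in the appendix.

## 2 Inference with Many Inequalities

Let $m_1,\dots,m_n\in\mathbb R^d$ be the moment functions evaluated at the parameter value under test, and let $\bar m_n$ be their average. The hypothesis is
$$H_0:\ A\,\mathbb E\bar m_n\le b,$$
where $A$ has rows $a_1',\dots,a_k'$. We fix $d\ge2$ and $\alpha\in(0,1/2)$, and we let $k$, $A$ and $b$ vary with $n$.

### 2.1 The Tests

Given a variance matrix $\widehat\Sigma$, let
$$T_n=\min_{\mu:\,A\mu\le b}\ n(\bar m_n-\mu)'\widehat\Sigma^{-1}(\bar m_n-\mu).$$
Let $\hat\mu$ be the minimizer and $\hat r$ the rank of the rows active at $\hat\mu$. The CC test rejects when $T_n>\chi^2_{\hat r,1-\alpha}$.

The RCC test differs only when $\hat r=1$. It then replaces $\alpha$ by $2\alpha\Phi(\hat\tau)$, where
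$$\hat\tau=\min_j\frac{\sqrt n\,(b_j-a_j'\hat\mu)}{\|a_j\|_{\widehat\Sigma}-a_j'\widehat\Sigma a_1/\|a_1\|_{\widehat\Sigma}}.\tag{1}$$
Here $a_1$ is a nonzero active row, $\|a\|_\Sigma^2=a'\Sigma a$, and a ratio with zero denominator is $+\infty$. The RCC test rejects whenever the CC test does. Neither rejects if $\widehat\Sigma$ is singular.

Let $M(A)$ be the maximum over $b$ of the number of nonempty faces of $\{\mu:A\mu\le b\}$. Equivalently, it is the largest number of distinct active sets that the system can have. The upper bound theorem (McMullen, 1970) gives
$$M(A)\le C_d\,k^{\lfloor d/2\rfloor}.\tag{2}$$

### 2.2 Asymptotic Validity

Fix $\epsilon\in(0,2]$ and $\Lambda<\infty$.

**Assumption 1.** The $m_i$ are independent, and $\Sigma=\operatorname{Var}(\sqrt n\,\bar m_n)$ is positive definite. The vectors $w_i=\Sigma^{-1/2}(m_i-\mathbb Em_i)$ satisfy $n^{-1}\sum_i\mathbb E|w_i|^{2+\epsilon}\le\Lambda$.

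Assumption 1 of CS implies this assumption for suitable constants. We consider three settings within it.

- **(a)** The variance is known: $\widehat\Sigma=\Sigma$.
- **(b)** $\widehat\Sigma$ is the sample variance $n^{-1}\sum_i(m_i-\bar m_n)(m_i-\bar m_n)'$, and the $m_i$ are symmetrically distributed about a common mean.
- **(c)** $\widehat\Sigma$ is the sample variance, the $m_i$ are i.i.d., and $\epsilon=2$.

In each setting, let $\mathrm{Size}_n(M)$ be the supremum of the RCC rejection probability. The supremum is over all distributions in that setting and all $(A,b)$ such that $H_0$ holds and $M(A)\le M$.

**Theorem 1.** *Suppose that $M_n=o(n)$ in setting (a) or (b), or that $M_n=o(n^{5/6})$ in setting (c). Then*
$$\limsup_{n\to\infty}\mathrm{Size}_n(M_n)\le\alpha .$$

**Remarks.** (1) The data may be discrete. The angles between the inequalities and the ranks of submatrices of $A$ are unrestricted. The conclusion also holds for the CC test.

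(2) By (2), $k=o(n^{1/\lfloor d/2\rfloor})$ inequalities are allowed in settings (a) and (b).

(3) Setting (a) allows the means and distributions to differ across observations. It therefore covers the subvector tests of CS conditionally on the instruments, provided the conditional variance is known and Assumption 1 holds conditionally. Then $A$ is the matrix obtained by eliminating the nuisance parameters.

(4) The main step is Lemma 2 in the appendix. In setting (a), it says that the degrees of freedom are asymptotically at least as large, in distribution, as under normality. This holds within each bounded range of $T_n$ that stays away from zero.

### 2.3 A Simple Example

The following informal calculation explains the order $n$. Take two moments built from coin flips, so that the standardized mean lies on a square lattice of spacing about $n^{-1/2}$. Let the null set be a tiny polygon around the origin. Normal data nearly always project onto a vertex, giving $\hat r=2$. Each edge receives only a thin strip, which can be placed along a line through the origin. Lattice points on that line get $\hat r=1$ and a smaller critical value.

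One line can carry probability of order $n^{-1/2}$. But distinct edges need distinct normals, and a line with primitive integer direction $z$ carries only about $n^{-1/2}/|z|$. The best $k$ lines therefore carry about $\sqrt{k/n}$ in total. The proof extends this observation to arbitrary polyhedra and to distributions that need not be supported on a lattice.

## 3 Limits of the Theory

Write $c_r=\chi^2_{r,1-\alpha}$. In this section, $\Lambda$ is taken larger than a constant that depends only on $d$.

### 3.1 Over-Rejection

**Theorem 2.** *There is $c=c(\alpha)>0$ such that the following holds in each of the settings (a)–(c) and for every $\kappa>0$. There is a sequence of true null hypotheses with $k\le\kappa n$ and $M(A)\le2k+1$ along which*
$$\liminf_{n\to\infty}\Pr(\text{CC rejects})\ge\alpha+\min\{1,c\kappa\}\,(e^{-c_1/2}-\alpha)>\alpha .$$

At $\alpha=0.05$, the bound reaches $0.146$. Combining Theorems 1 and 2 with (2) gives the threshold.

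**Corollary 1.** *In settings (a) and (b), $\limsup_n\mathrm{Size}_n(M_n)\le\alpha$ if and only if $M_n=o(n)$. If also $d\in\{2,3\}$, the RCC test is uniformly asymptotically valid over all systems of at most $k_n$ inequalities if and only if $k_n=o(n)$. Both statements also hold for the CC test.*

### 3.2 Failure of the Normal Approximation

Suppose that the variance is known and the data are i.i.d. with bounded third moments. The CC acceptance region is a disjoint union of at most $M(A)$ convex sets, one for each active set. By Bentkus (2003), its probability is within $O(M(A)/\sqrt n)$ of the normal value. The next result shows that this approximation cannot be extended beyond $M(A)=o(\sqrt n)$.

**Theorem 3.** *Let $d=2$ and let the variance be known. Let the $m_i$ be i.i.d. with independent coordinates, the first a fair sign and the second standard normal. For every $\kappa>0$ there is a sequence of true null hypotheses with $k\le\kappa\sqrt n$ along which*
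$$\limsup_{n\to\infty}\Pr(\text{RCC rejects})\le\alpha-(2\Phi(\kappa)-1)\big(\alpha-\Phi(-\sqrt{c_2})\big)<\alpha .$$
*For the same hypotheses and standard normal data, the rejection probability tends to $\alpha$. Both conclusions hold for the CC test with $\alpha/2$ in place of $\alpha$ and $c_2$ unchanged.*

At $\alpha=0.05$, the bound approaches $0.0072$ as $\kappa$ grows.

## 4 Conclusion

With a fixed number of moments and known variance, the conditional chi-squared tests are uniformly valid exactly when the number of possible active sets is $o(n)$. The same holds for symmetric data with the sample variance. We leave two gaps. In setting (c), we do not settle the range between $n^{5/6}$ and $n$. For $d\ge4$, the threshold is sharp in the number of active sets, but we do not show that the implied bound on the number of inequalities is sharp.

## Appendix A: Proof of Theorem 1

It suffices to consider an arbitrary sequence of distributions and true null hypotheses. The tests and $M(A)$ are invariant under invertible affine changes of the moments. We therefore work with
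$$X_n=n^{-1/2}\sum_iw_i,\qquad\widehat\Omega=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2},$$
and a null set $\mathcal C=\{x:Ax\le b\}$ containing $0$. Let $\gamma$ be the standard normal law and $\mathbb B(x,s)$ the open ball with center $x$ and radius $s$. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

For a nonempty polyhedron $\mathcal C$, let $p(x)$ be the Euclidean projection of $x$ onto $\mathcal C$. Put $v(x)=x-p(x)$ and $\rho(x)=|v(x)|$, and let $r(x)$ be the rank of the rows active at $p(x)$. The map $v$ is 1-Lipschitz and is the gradient of the convex function $\rho^2/2$.

Let $\tau(x)$ be (1) in these coordinates with identity variance. Set $\pi=1$ on $\mathcal C$, and elsewhere set
$$\pi(x)=\begin{cases}\Phi(-\rho(x))/\Phi(\tau(x)),&r(x)=1,\\ \Pr\big(\chi^2_{r(x)}>\rho(x)^2\big),&r(x)\ge2.\end{cases}$$
With identity variance, the RCC test rejects exactly when $\pi<\alpha$. Theorem 1(a) of CS states that, for every polyhedron containing $0$,
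$$\gamma(\pi<\alpha)\le\alpha\quad\text{for all }\alpha\in(0,1/2).\tag{3}$$

### A.1 Auxiliary Lemmas

The first lemma turns error in the variance into a displacement of the data.

**Lemma 1.** *Suppose that $0\in\mathcal C$, that $\eta=\|\widehat\Omega-I\|\le1/2$, and that the RCC test rejects. Then there is $\tilde X$ with*
$$\tilde X+(\widehat\Omega-I)v(\tilde X)=X_n,\qquad|\tilde X|\le2|X_n|,\qquad\pi(\tilde X)<\alpha+C\eta .$$

The other two lemmas share a framework. Let $h=h_n\to0$ and $\lambda=\lambda_n\in(0,1]$ satisfy $h=O(\lambda^3)$, and put
$$\omega=h^2/\lambda .$$
Call $q:\mathbb R^d\to[0,\infty)$ a *gauge* if it is continuous, even and subadditive, and $q(\xi)\ge\lambda|\xi|/4$ for $|\xi|\le1/h$.

For each $n$, let $\mathcal G$ be a $\sigma$-field, $U$ a $\mathcal G$-measurable vector, and $\Delta$ a $\mathcal G$-measurable symmetric matrix. Let $Y$ be a random vector with conditional characteristic function $f$ given $\mathcal G$. Put $X^*=U+\lambda Z$, where $Z\sim\gamma$ is independent of $\mathcal G$.

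**Assumption 2.** The following hold, with (i) and (ii) uniform over realizations.

1. $\|\Delta\|=O(\omega/\lambda^2)$. In particular, $\|\Delta\|=O(h)$.
2. $f(\xi/\lambda)\to e^{-|\xi|^2/2}$ for every $\xi$.
3. $|f|\le e^{-q^2}$ for a $\mathcal G$-measurable gauge $q$. There is also a nonrandom gauge $q_0$ with $q_0(\xi)\le q(\xi)+1$ for $|\xi|\le h^{-5/4}$.
4. The law of $X^*$ converges to $\gamma$ in total variation.

We refer to these parts as (i)–(iv). Settings (a) and (b) need only the case $\lambda=1$, $U=0$, $\Delta=0$.

**Lemma 2.** *Let Assumption 2 hold, and fix $R\ge1$, $t\ge0$, $\rho_0>0$ and $j\ge1$. Let $\mathcal C=\{x:Ax\le b\}$ be a sequence of nonempty polyhedra with $M(A)\omega\to0$. Let $S\subset\mathbb B(0,R)$ be a sequence of differences of two convex sets, with $t+\rho_0\le\rho\le R$ on $S$. Define*
$$L=\{x\in S:r(x)\le j\},\qquad\psi(v)=(1-t/|v|)_+v,\qquad\Psi(x)=x+\Delta\psi(v(x)),$$
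*with $\psi(0)=0$. Then*
$$\Pr\big(\operatorname{dist}(U+Y,\Psi(L))\le R\omega\big)\le\gamma(L)+o(1).$$

**Lemma 3.** *Let Assumption 2 hold, with $0\in\mathcal C$ and $M(A)\omega\to0$. Fix $R$. The probability that some $x$ satisfies*
$$|x|<R,\qquad\pi(x)<\alpha,\qquad|x+\Delta v(x)-U-Y|\le R\omega$$
*is at most $\alpha+o(1)$.*

### A.2 Proof of Theorem 1

We first construct gauges. For independent vectors $y_i$, let $y_i^\circ$ be the difference of $y_i$ and an independent copy, and define
$$q(\xi)=\tfrac12\Big(\sum_i\mathbb E\big|1-e^{\mathrm i\xi'y_i^\circ}\big|^2\Big)^{1/2}.\tag{4}$$
This function is continuous and even, and it is subadditive by Minkowski's inequality. Also $q^2=\frac12\sum_i(1-|\mathbb Ee^{\mathrm i\xi'y_i}|^2)$, so the characteristic function of $\sum_iy_i$ has modulus at most $e^{-q^2}$.

Take $y_i=w_i/\sqrt n$ for $i\le n_1$, where $n_1=n$ or the data are i.i.d. Let $\lambda^2=n_1/n$ and $h=h_0/\sqrt n$, where $h_0^\epsilon=2^{2+\epsilon}\Lambda$. Then
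$$\sum_i\mathbb E(\xi'y_i^\circ)^2=2\lambda^2|\xi|^2,\qquad\sum_i\mathbb E\big[|y_i^\circ|^2\,1\{|y_i^\circ|>h\}\big]\le\lambda^2 .$$
Since $1-\cos z\ge z^2/3$ for $|z|\le1$, we obtain
$$q(\xi)\ge\lambda|\xi|/3\quad\text{for }|\xi|\le1/h.\tag{5}$$

**Setting (a).** Take $\lambda=1$, $U=0$, $\Delta=0$, $Y=X_n$, $q_0=q$ and $\mathcal G$ trivial. Assumption 2 follows from (5) and Lyapunov's central limit theorem. Since $\omega\asymp1/n$ and $X_n$ is tight, Lemma 3 gives the result.

**Setting (b).** First suppose that $\widehat\Omega=I-X_nX_n'/n$. Lemma 1 gives $\tilde X=X_n+O_p(1/n)$. The preceding argument, applied at any level slightly above $\alpha$, then proves validity. The conclusion is uniform under Assumption 1 for each fixed $\Lambda$.

In general, symmetry lets us replace $w_i$ by $s_iw_i$, where the $s_i$ are independent fair signs. Condition on the $w_i$ and standardize by $V=n^{-1}\sum_iw_iw_i'$. In this conditional model, the sample variance has exactly the form just treated. Moreover, $V\to_pI$ and $n^{-1}\sum_i|V^{-1/2}w_i|^{2+\epsilon}=O_p(1)$. Outside an event of arbitrarily small probability, the conditional model therefore satisfies Assumption 1 with a larger fixed $\Lambda$. Taking expectations finishes the proof.

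**Setting (c).** Take $n_1=\lceil n^{2/3}\rceil$, so that $\lambda\asymp n^{-1/6}$ and $\omega\asymp n^{-5/6}$. Let $\mathcal G$ be generated by $\{w_i:i>n_1\}$, and put
$$U=\frac1{\sqrt n}\sum_{i>n_1}w_i,\qquad\Delta=\frac1n\sum_{i>n_1}(w_iw_i'-I),\qquad\Delta_1=\frac1n\sum_{i\le n_1}(w_iw_i'-I).$$
Then $\widehat\Omega-I=\Delta+\Delta_1-X_nX_n'/n$, with $\Delta=O_p(n^{-1/2})$ and $\Delta_1=O_p(\lambda n^{-1/2})$.

The point in Lemma 1 satisfies $\tilde X-U=O_p(\lambda)$. With $v_0=v(U)$, it follows that $\Delta_1(v(\tilde X)-v_0)=O_p(\lambda^2n^{-1/2})=O_p(\omega)$. Hence
$$\tilde X+\Delta v(\tilde X)=U+Y+O_p(\omega),\qquad Y=\sum_{i\le n_1}\Big(\frac{w_i}{\sqrt n}-\frac{(w_iw_i'-I)v_0}{n}\Big).\tag{6}$$
Reset $v_0$ and $\Delta$ to zero if $|v_0|$ or $\sqrt n\|\Delta\|$ exceeds a large constant. This affects (6) only on an event of arbitrarily small probability, and it gives Assumption 2(i).

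The vector $Y/\lambda$ differs from $n_1^{-1/2}\sum_{i\le n_1}w_i$ by $O(n^{-1/2})$ in conditional $L^2$. This gives (ii).

Define $q$ by (4), conditionally on $\mathcal G$, for the summands of $Y$. Define $q_0$ by (4) for $w_i/\sqrt n$, $i\le n_1$. Minkowski's inequality gives $|q(\xi)-q_0(\xi)|\le C\lambda h|\xi|$. Together with (5) and $\lambda h^{-1/4}\to0$, this gives (iii).

The characteristic function of $X^*$ converges pointwise to $e^{-|\xi|^2/2}$. Its modulus is at most $e^{-c|\xi|^2}$ for $|\xi|\le1/h$, by (5) applied to the summands of $U$. Elsewhere it is at most $e^{-\lambda^2|\xi|^2/2}$. It therefore converges in $L^1$, and Fourier inversion and Scheffé's lemma give (iv).

Now apply Lemmas 1 and 3, with $R$ large and a level slightly above $\alpha$. ∎

### A.3 Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** Let $p$ be the restricted estimator. The first-order conditions give $X_n=p+\widehat\Omega v$ for some $v$ in the normal cone of $\mathcal C$ at $p$. Put $\tilde X=p+v$. Then $p(\tilde X)=p$ and $v(\tilde X)=v$, so the active set is unchanged. Since $0\in\mathcal C$, we have $|v|\le|\tilde X|$, and hence $|\tilde X|\le2|X_n|$.

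The statistic is $T_n=v'\widehat\Omega v$, and the denominator in (1) equals
$$\inf_{s>0}\ \frac{\|a_j-sa_1\|_{\widehat\Omega}^2}{2s\|a_1\|_{\widehat\Omega}}.$$
Replacing $\widehat\Omega$ by $I$ thus multiplies $\sqrt{T_n}$ and $\hat\tau$ by factors $e^{O(\eta)}$. Such factors change $\pi$ by $O(\eta)$, because $y$ times a normal or chi density at $y$ is bounded. ∎

**Proof of Lemma 3.** For $t\ge0$, let $\mathcal C^t=\{x:a_i'x\le b_i-t|a_i|\text{ for all }i\}$. When this set is nonempty, denote its rank and residual by $r^t$ and $v^t$. We need three facts about points $x\notin\mathcal C$.

- We have $|v^t(x)|\ge\rho(x)+t$, because $\mathcal C^t+\mathbb B(0,t)\subset\mathcal C$.
- If $r(x)=1$ and $\tau(x)>t$, then $r^t(x)=1$. Indeed, let $e=v(x)/\rho(x)$. By (1), the point $p(x)-te$ lies in $\mathcal C^t$, and only nonnegative multiples of $e$ are active there. It is therefore the projection of $x$ onto $\mathcal C^t$.
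- If $r^t(x)=1$, then $r(x)=1$, $\tau(x)\ge t$ and $v(x)=\psi(v^t(x))$. This is trivial for $t=0$. For $t>0$, write $x=y+se$, where $y$ is the projection onto $\mathcal C^t$ and $e$ is a normalized active row. Then $s>t$ and $p(x)=y+te$. The ball $\mathbb B(y,t)\subset\mathcal C$ touches $p(x)$, which gives the claims.

Rejection requires $\rho>\rho_0:=\Phi^{-1}(1-\alpha)$. Fix a small $\delta>0$, and partition $\mathbb B(0,R)\cap\{\rho>\rho_0\}$ into finitely many shells
$$S=\mathbb B(0,R)\cap\{y-\delta<\rho\le y\}.$$

If $y^2>\chi^2_{1,1-\alpha}$, take $t=0$ and let $j$ be the largest integer in $\{1,\dots,d\}$ with $y^2>\chi^2_{j,1-\alpha}$. Otherwise take $j=1$ and let $t\in[0,\infty)$ solve $\Phi(-y)=\alpha\Phi(t)$. Put $L=S\cap\{r^t\le j\}$, with $L=\emptyset$ if $\mathcal C^t$ is empty.

The formula for $\pi$ is decreasing and uniformly Lipschitz in $\rho$. The facts above therefore give
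$$S\cap\{\pi<\alpha\}\subset L\subset\{\pi<\alpha+C\delta\}.$$
They also give $v=\psi(v^t)$ on $L$. If $L$ is nonempty, then $|v^t|$ is bounded on $S$ and is at least $t+\rho_0$ there.

Apply Lemma 2 to $\mathcal C^t$ on each shell, enlarging its constant $R$ if needed. By (3), the probability in question is at most
$$\sum\gamma(L)+o(1)\le\alpha+C\delta+o(1).$$
Let $\delta\to0$. ∎

## Appendix B: Proof of Lemma 2

The map $\Psi-\mathrm{id}$ is $O(h)$-Lipschitz. For large $n$, $\Psi$ is therefore a bijection with a 2-Lipschitz inverse. Put $X=\Psi^{-1}(U+Y)$. It suffices to bound $\Pr(\operatorname{dist}(X,L)\le2R\omega)$. We fill most of the complement of $L$ with boxes and show that they receive nearly their full normal probability.

Assume that $S\neq\emptyset$, and fix $\varepsilon\in(0,1/(R+1))$. Constants $C$ and $c$ may depend on $\varepsilon$, but the constants in $O(\varepsilon)$ do not. Choose $\ell=\ell_n\to\infty$ with
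$$\ell\le\log(1/h),\qquad\ell^8M(A)\omega\to0 .$$
All statements below are for large $n$.

### Step 1: Cells and walls

For a nonempty face $F$ of $\mathcal C$, let $V_F$ be its normal cone. The *cells* $K=F+V_F$ cover $\mathbb R^d$ and have disjoint interiors (Robinson, 1992; Lemma 3 of CS). In the interior of $K$, the rank is $r_K=\dim V_F$, and the derivative $Dv$ is the orthogonal projector $P_K$ onto $\operatorname{span}V_F$.

More finely, the relative interiors of the sets $F+V_G$, for faces $F\subset G$, partition $\mathbb R^d$. When $\dim G=\dim F+1$, call $F+V_G$ a *wall*. It separates an *upper* cell $F+V_F$ from a *lower* cell $G+V_G$, whose rank is smaller by one. Its unit normal $e$ satisfies
$$P_Ke=e\ \text{ for the upper cell},\qquad P_Ke=0\ \text{ for the lower cell}.\tag{7}$$
On the relative interior of the wall, $r$ equals the upper rank.

Let $\mathcal N$ be the union of the $(d-2)$-dimensional sets $F+V_G$ with $\dim G=\dim F+2$. It contains the relative boundary of each wall and the intersection of any two distinct walls.

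There are at most $2^dM(A)$ pairs $F\subset G$. To see this, increase $b$ slightly and generically, so that active rows are always linearly independent. Each new active set is contained in an old one, because solvability of a linear system is a closed condition on its right-hand side. The new normal fan is thus a simplicial refinement of the old one.

Given $F\subset G$, choose $z$ in the relative interior of $V_G$. Choose a new cone of full dimension in $V_F$ that contains $z$, together with its smallest face containing $z$. The smallest old cones containing these two are $V_F$ and $V_G$. There are at most $M(A)$ new cones, each with at most $2^d$ faces, which proves the count. Consequently,
$$\operatorname{vol}\{x\in\mathbb B(0,R):\operatorname{dist}(x,\mathcal N)\le\ell^4h\}\le CM(A)\ell^8h^2\to0.\tag{8}$$

We also use two elementary facts.

**(D)** Suppose that two $(d-1)$-dimensional discs of radius $s$ are disjoint or parallel, and that their centers are within $s'$. Then their unit normals agree up to sign within $Cs'/s$. Indeed, if their hyperplanes meet at an angle $\theta$, they have a common point within $2s'/\sin\theta$ of both centers.

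**(V)** If $H$ has diameter at most $s$ and $\eta\ne0$, then
$$\operatorname{vol}\{x\in H:\ |\eta'v(x)|\le y,\ |Dv(x)\eta|\ge|\eta|/4\}\le Cs^{d-1}y/|\eta| .$$
Indeed, $\eta'v$ is nondecreasing along every line in direction $\eta$. On the displayed set, its derivative in arc length is $|Dv\,\eta|^2/|\eta|\ge|\eta|/16$. Each such line therefore meets the set in length at most $32y/|\eta|$.

### Step 2: Filling the complement of $L$

From now on, intersect each cell with the closed ball of radius $R+1$, and discard those with empty interior. By John's (1948) theorem, each cell satisfies $z+E\subset K\subset z+dE$ for some point $z$ and centered ellipsoid $E$. Let $\beta_1\le\dots\le\beta_d$ be the semi-axes of $E$, with orthonormal directions $e_1,\dots,e_d$. Put $K^\varepsilon=z+(1-\varepsilon)(K-z)$. Then
$$K^\varepsilon+\varepsilon E\subset K,\qquad K^{2\varepsilon}+\varepsilon E\subset K^\varepsilon.$$

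We call a cell

- *large* if $\operatorname{vol}K\ge\ell^2\omega$;
- *thin* if $\beta_1\le\ell^2h$;
- *critical* if it is thin, $r_K=j+1$ and $|P_Ke_1|\ge1/2$.

The cells that are not large have total volume $o(1)$. Since all semi-axes are bounded, a large cell satisfies
$$\beta_1\ge c\ell^2\omega,\qquad\beta_1\beta_2\ge c\ell^2\omega.\tag{9}$$

**Boxes of the first kind.** For each large critical cell $K$, tile space by boxes with edge directions $e_i$ and edge lengths $s_i=\frac{\varepsilon}{2d}\min(\beta_i,\lambda)$. Keep the interiors of those that contain a point of $K^{2\varepsilon}\cap S$ farther than $\varepsilon$ from $\partial S$. These boxes lie in $K^\varepsilon\cap S$.

**Boxes of the second kind.** Tile space by cubes with edge lengths $s_i=\ell h$. Keep the interior of a cube if it contains a point $x\in\mathbb B(0,1/\varepsilon)$ such that $\mathbb B(x,2d\ell h)$ meets neither $L$ nor any box of the first kind.

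The boxes are disjoint and nonrandom. By (9), their union $\mathcal U$ is at distance at least $\ell\omega$ from $L$. We claim that
$$\gamma(\mathcal U)\ge1-\gamma(L)-O(\varepsilon)-o(1).\tag{10}$$

Discard the points outside $\mathbb B(0,1/\varepsilon)$ and those within $\varepsilon$ of $\partial S$. Also discard the sets $K\setminus K^{2\varepsilon}$, the cells that are not large, and the set in (8). Since $S$ is a bounded difference of convex sets, the discarded points have normal measure $O(\varepsilon)+o(1)$. We show that every remaining $x\notin L$ lies in the closure of a box.

If $x\notin S$, it lies in a cube of the second kind. Otherwise $x\in K^{2\varepsilon}$ for a large cell $K$ with $r_K>j$. If $K$ is critical, $x$ lies in a box of the first kind. If $K$ is not thin, then $\mathbb B(x,2d\ell h)$ lies in its interior, so $x$ lies in a cube of the second kind.

It remains to treat a cell $K$ that is thin but not critical. The ball $\mathbb B(x,\ell^4h)$ avoids $\mathcal N$. The walls that meet $\mathbb B(x,\ell^3h)$ therefore cut completely across the larger ball, and they do not meet each other there. By (D), their normals agree up to sign within $O(1/\ell)$. No cell can be upper for one of these walls and lower for another, since by (7) the two normals would be orthogonal. Hence the cells that meet $\mathbb B(x,\ell^3h)$ alternate between a lower rank $i$ and an upper rank $i+1$.

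Let $K'$ be any thin cell that meets $\mathbb B(x,2d\ell h)$, including $K$ itself. Its width in direction $e_1(K')$ is at most $2d\ell^2h$, so one of its walls meets $\mathbb B(x,\ell^3h)$. This wall contains a disc of radius $\ell^4h/2$ lying in $K'$, so its normal is $\pm e_1(K')+o(1)$. By (7), $K'$ is critical exactly when it is an upper cell and $i=j$.

Since $r_K>j$ and $K$ is not critical, we must have $i>j$. Thus $\mathbb B(x,2d\ell h)$ meets neither $L$ nor a critical cell, and $x$ lies in a cube of the second kind. This proves (10).

### Step 3: The probability of one box

On each box $B$, the map $\Psi$ is within $C\min_is_i/\ell$ of an affine map. This affine map has linear part $J_B=I+O(h)$ and moves the points of $B$ by $O(h)$. For a box of the second kind, take the identity. For a box of the first kind, take the Taylor expansion at its center $x_B$, so that
$$J_B=I+\Delta\,D\psi(v(x_B))P_K .\tag{11}$$
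The remainder is $O(\|\Delta\|\lambda^2)=O(\omega)$, because $v$ is affine on $B$ and $|v|\ge t+\rho_0$ there. By (9), this is small enough.

Shrink $B$ about its center by the factor $1-\ell^{-1/2}$, and let $B'$ be the image of the result under the affine map. Then $U+Y\in B'$ implies $X\in B$.

We use Selberg's functions (Vaaler, 1985). For each $\nu\ge1$ there are continuous integrable functions $\zeta^-\le1_{(0,1)}\le\zeta^+$ whose Fourier transforms are supported in $[-\nu,\nu]$, with $\int(\zeta^+-\zeta^-)=O(1/\nu)$. By telescoping,
$$\prod_i\zeta^+(x_i)-\sum_i(\zeta^+-\zeta^-)(x_i)\prod_{l\ne i}\zeta^+(x_l)$$
lies below the indicator of $(0,1)^d$, and its $L^1$ error is $O(1/\nu)$. Transport this function to $B'$ and apply Fourier inversion. With
$$D_B=\{\xi:\ |\xi'J_Be_i|\le2\nu/s_i\text{ for all }i\},$$
where the $e_i$ are the edge directions of $B$, we get
$$\Pr(X\in B\mid\mathcal G)\ge\Pr(X^*\in B'\mid\mathcal G)-C_d\frac{\operatorname{vol}B}{\lambda^d}\Big(\frac1\nu+\lambda^d\int_{D_B}\big|f(\xi)-e^{-\lambda^2|\xi|^2/2}\big|\,d\xi\Big).$$

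By Assumption 2(ii), (iii) and dominated convergence, the last term in parentheses is at most $I_B+o(1)$, where
$$I_B=\lambda^d\int_{D_B\cap\{|\xi|>1/h\}}|f(\xi)|\,d\xi .$$

Suppose that $B$ is within $\lambda/\varepsilon$ of $U$. The conditional density of $X^*$ is then at least $c\lambda^{-d}$ on $B$. Since $h=o(\lambda)$, the conditional probabilities of $X^*\in B'$ and $X^*\in B$ have ratio $1+o(1)$. Fixing $\nu=\nu(\varepsilon)$ large, we obtain, uniformly over such boxes,
$$\Pr(X\in B\mid\mathcal G)\ge\big(1-\varepsilon-o(1)-CI_B\big)\Pr(X^*\in B\mid\mathcal G).\tag{12}$$
For boxes of the second kind, $I_B=0$ because $\ell\to\infty$.

### Step 4: High frequencies affect few boxes

Define $I(x)=I_B$ for $x\in B$, and $I(x)=0$ outside $\mathcal U$. We prove that
$$I(X^*)\to_p0.\tag{13}$$

Put $u=\log(1/h)$ and $\sigma=\ell h/\lambda$. Then $\sigma=O(\ell h^{2/3})$, and in particular $\sigma\le\lambda$. Frequencies with $q(\xi)>u$ contribute at most $C\omega^{-d}e^{-u^2}=o(1)$ to $I_B$. For $Q=1,2,4,\dots$, let $I_Q(x)$ be the contribution of the frequencies with
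$$q(\xi)\le u,\qquad Q/h<|\xi|\le2Q/h.\tag{14}$$

**Constraints on one frequency.** Let $x$ lie in a box $B\subset K$ of the first kind, and let $\xi\in D_B$ satisfy (14).

Since $|\xi|\le C/\min(\beta_1,\lambda)$ and $h=o(\lambda)$, we have $\beta_1\le Ch/Q$. Then (9) gives
$$\beta_2\ge c\,\ell\sigma Q .\tag{15}$$
Only values of $Q$ with $\ell\sigma Q\le C$ can therefore occur. All sums over $Q$ are restricted to these values.

Next, $J_B'\xi=\xi+O(Q)$, so
$$\operatorname{dist}(\xi,\mathbb Re_1)\le C/\min(\beta_2,\lambda)+CQ=o(1/h).\tag{16}$$

Finally, both $x$ and $x+v(x)/R$ lie in $K$. Hence $|e_i'v(x)|\le C\beta_i$ for every $i$, and $|\xi'J_Bv(x)|\le C/\lambda$. Using (11), $P_Kv(x)=v(x)$ and $D\psi(v)v=v$, we find
$$J_Bv(x)=(I+\Delta)v(x)+O(\|\Delta\|\lambda).$$
Since $|\xi|\le C/\omega$, Assumption 2(i) yields
$$|\xi'(I+\Delta)v(x)|\le C/\lambda.\tag{17}$$

**Nearby frequencies lie close to one line.** Tile space by cubes $H$ of side $\sigma$. Fix $H$, $Q$ and a realization of $\mathcal G$. Let $\Pi$ be the set of pairs $(x,\xi)$ as above with $x\in H$, and let $\Xi$ be the set of frequencies that occur in $\Pi$.

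By (15), each point $x$ that occurs in $\Pi$ is the center of a disc of radius $c\ell\sigma Q$ in the interior of its cell, with normal $e_1$. Discs in distinct cells are disjoint. By (D), the directions $e_1$ of all these cells agree up to sign within $C/(\ell Q)$. Together with (16), this shows that
$$\Xi\text{ lies within }o(1/h)\text{ of }\mathbb Re_1(K),\text{ for every cell }K\text{ that occurs in }\Pi.\tag{18}$$

Put $g_Q=(\ell\sigma Q)^{-1/(2d)}$, so that $c\le g_Q\le h^{-1/4}$. We distinguish two cases.

**Case 1: two elements of $\Xi$ differ by a vector $\eta$ with $1/h\le|\eta|\le g_Q/h$.** We show that the points occurring in $\Pi$ then belong to a small nonrandom set.

Subadditivity gives $q(\eta)\le2u$. By Assumption 2(iii), $\eta$ belongs to the nonrandom set
$$\Gamma_Q=\{\eta:\ 1/h\le|\eta|\le g_Q/h,\ q_0(\eta)\le3u\}.$$
Fix in advance a maximal subset $\{\eta_i\}$ of $\Gamma_Q$ with mutual distances above $1/h$. It has at most $Cg_Q^d$ elements. Some $\eta_i$ is within $1/h$ of $\eta$. Because $q_0$ is a gauge and $q_0(\eta-\eta_i)\le6u$, in fact
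$$|\eta-\eta_i|\le24u/\lambda=o(1/h).$$

Let $x$ be any point that occurs in $\Pi$. By (17) and the Lipschitz property of $v$, every $\xi\in\Xi$ satisfies $|\xi'v(x)|\le CQ\sigma/h$. The cell containing $x$ is critical, so (18) now gives
$$|\eta_i'v(x)|\le C(Q+u)\sigma/h,\qquad|Dv(x)\eta_i|\ge|\eta_i|/4.\tag{19}$$

Let $\mathcal E$ be the set of $x\in\mathbb B(0,R)$ that satisfy (19) for some $Q$ and some $\eta_i$. It does not depend on $H$ or on the realization of $\mathcal G$. By (V),
$$\operatorname{vol}\mathcal E\le C\sum_Q(\ell\sigma Q)^{-1/2}(Q+u)\sigma\le C/\ell+Cu\sqrt\sigma\to0 .$$
By Assumption 2(iv), $\Pr(X^*\in\mathcal E)\to0$. In Case 1, $I_Q$ vanishes on $H\setminus\mathcal E$.

**Case 2: there is no such pair.** By (18), $\Xi$ is covered by $C(1+Q/g_Q)$ balls of diameter $1/h$. On such a closed ball, let $\xi_0$ minimize $q$. Then
$$\lambda|\xi-\xi_0|/4\le q(\xi-\xi_0)\le2q(\xi),$$
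so the integral of $\lambda^d|f|$ over the ball is at most $C$.

Fix $\xi\in\Xi$. By (16), (17) and criticality, (V) applies with $\eta=(I+\Delta)\xi$. It gives
$$\operatorname{vol}\{x:(x,\xi)\in\Pi\}\le\frac{C\sigma^{d-1}h}{\lambda Q}=\frac{C\sigma^d}{\ell Q}.$$
Fubini's theorem then yields
$$\int_HI_Q(x)\,dx\le\frac{C\sigma^d}{\ell}\Big(\frac1Q+\frac1{g_Q}\Big).$$

**Summing over $Q$.** The sums $\sum_Q1/Q$ and $\sum_Q1/g_Q$ are bounded geometric series. The two cases therefore give, for every cube $H$,
$$\int_{H\setminus\mathcal E}\sum_QI_Q(x)\,dx\le C\sigma^d/\ell .$$
Since $\sigma\le\lambda$, the suprema over the cubes $H$ of the conditional density of $X^*$ sum to at most $C\sigma^{-d}$. Hence
$$\mathbb E\Big[1\{X^*\notin\mathcal E\}\sum_QI_Q(X^*)\Big]\le C/\ell\to0,$$
which proves (13).

### Step 5: Conclusion

If $X^*\in B$ and $|Z|\le1/\varepsilon$, then $B$ is within $\lambda/\varepsilon$ of $U$. Summing (12) over boxes gives
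$$\Pr(X\in\mathcal U)\ge\mathbb E\Big[1\{X^*\in\mathcal U,\ |Z|\le1/\varepsilon\}\big(1-\varepsilon-o(1)-CI(X^*)\big)_+\Big].$$
By (10), (13) and Assumption 2(iv), the right side is at least $1-\gamma(L)-O(\varepsilon)-o(1)$. On the event $X\in\mathcal U$, we have $\operatorname{dist}(X,L)\ge\ell\omega>2R\omega$. Let $\varepsilon\to0$. ∎

## Appendix C: Proofs of Theorems 2 and 3

We continue to use the standardized coordinates of Appendix A.

**Proof of Theorem 2.** It suffices to take $d=2$. Further moments can be independent standard normals that enter no inequality, which changes neither the test nor $M(A)$.

In settings (a) and (c), let the $w_i$ be i.i.d. and uniform on the vertices of an equilateral triangle with center $0$ and circumradius $\sqrt2$.

In setting (b), split the sample into groups of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. In group $l$, let $w_i$ be an independent fair sign times $\sqrt{n/n_l}$ times the $l$th coordinate vector.

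In both designs, $X_n\to_d\gamma$, and $X_n$ has $O(n)$ possible values in any fixed bounded set. Moreover, $\widehat\Omega$ is a function $\Omega_n(X_n)$ of the mean, and it tends to $I$ uniformly on bounded sets. In the first design, the mean determines the three counts. In the second, $\widehat\Omega=I-X_nX_n'/n$.

The annulus $\{c_1<|x|^2\le c_2\}$ has limiting probability $e^{-c_1/2}-\alpha$. It contains at most $n/c$ possible values of $X_n$, for some $c=c(\alpha)$. Let $\mathcal X$ consist of the $\lfloor\kappa n\rfloor-4$ most likely of these values, or all of them if there are fewer. Then
$$\liminf_n\Pr(X_n\in\mathcal X)\ge\min\{1,c\kappa\}(e^{-c_1/2}-\alpha).$$

For each $x\in\mathcal X$, let $p_x$ minimize $(x-y)'\Omega_n(x)^{-1}(x-y)$ over the disc $|y|\le1/n$. Define the nonrandom null set
$$\mathcal C=\{y:\ |y_1|\le1/n,\ |y_2|\le1/n,\ p_x'y\le1/n^2\text{ for all }x\in\mathcal X\}.$$
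It is defined by $k\le\kappa n$ inequalities in the plane, so $M(A)\le2k+1$. Every constraint is tangent to the disc, so $\mathcal C$ contains the disc and the null is true.

Suppose that $X_n=x\in\mathcal X$. The vector $\Omega_n(x)^{-1}(x-p_x)$ is a positive multiple of $p_x$, so $p_x$ is also the restricted estimator for $\mathcal C$. Only the tangent at $p_x$ is active there, and hence $\hat r=1$.

For all data, $\hat r\le2$ and $T_n=|X_n|^2+o_p(1)$. Up to events of vanishing probability, the CC test thus rejects on both of the disjoint events $\{|X_n|^2>c_2\}$ and $\{X_n\in\mathcal X\}$. The first has limiting probability $\alpha$. ∎

**Proof of Theorem 3.** Let $N=\lfloor\kappa\sqrt n\rfloor-1$, and let $s_1<\dots<s_N$ be the $N$ possible values of $X_{n,1}$ closest to zero. Their spacing is $2/\sqrt n$, so their total probability tends to $2\Phi(\kappa)-1$.

For $0\le i\le N$, put $\delta_i=n^{2(i-N)-4}$ and $\theta_i=n\delta_i$. Let $g$ be the convex piecewise linear function with $g(0)=0$, successive slopes $\theta_0<\dots<\theta_N=n^{-3}$, and kinks at $s_i-\delta_i$ for $1\le i\le N$. Take
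$$\mathcal C=\{y:\ y_2\le-g(y_1)\}.$$
This set contains $0$ and is defined by $N+1$ inequalities. Under both distributions in the theorem, $T_n=(X_{n,2})_+^2+o_p(1)$.

The normal cone at the $i$th vertex is generated by $(\delta_i/n,1)$ and $(n\delta_i,1)$. A point $(s_i,x_2)$ differs from this vertex by $(\delta_i,\,x_2+g(s_i-\delta_i))$. It therefore projects onto the vertex whenever the second entry lies in $[1/n,n]$, and then $\hat r=2$.

Conditionally on $X_{n,1}\in\{s_1,\dots,s_N\}$, the rejection probability of either test thus tends to $\Phi(-\sqrt{c_2})$, which is less than $\alpha/2$. On the complementary event, the limiting conditional rejection probability is at most $\alpha$ for RCC and at most $\alpha/2$ for CC. This gives the stated bounds.

With normal data, the projection is farther than $1/n$ from every vertex with probability tending to one, because $N/n\to0$ and all slopes are at most $n^{-3}$. On that event, a point outside $\mathcal C$ has $\hat r=1$. Each finite ratio in (1) equals $\cot(\theta/2)$ times the distance from the projection to the intersection of the two constraint lines, where $\theta\le n^{-3}$ is the angle between their normals. Hence $\hat\tau\ge n^{-1}\cot(n^{-3}/2)\to\infty$. The rejection probabilities of RCC and CC therefore tend to $\alpha$ and $\alpha/2$. ∎
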